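# A short proof of the guarantees for locally private online change point detection

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Berrett & Yu (2021), which bounds the false alarm probability and the detection delay of a CUSUM procedure for nonparametric regression under local differential privacy. Their proof compares the private estimator with a non-private one, which then needs its own analysis. We centre the released data at their expectations instead. The theorem then follows from one Chernoff bound, one identity for a ratio and a bias estimate, with explicit constants. In addition, we show that the printed statement needs correcting: two numerical constants in the threshold are too small, and the signal-to-noise condition must involve the truncation level. The privacy mechanism, the statistic, the model and the delay rate are unchanged.

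## 1 Introduction

An online change point procedure watches a data stream and should raise an alarm soon after its distribution changes, but not before. When the records are sensitive, local differential privacy (LDP) requires each one to be randomised before the analyst sees it (e.g. Duchi et al., 2018). Berrett & Yu (2021) combined these two demands for multivariate nonparametric regression. This paper asks two questions about their main result:

- how much probabilistic analysis it requires;
- and under what conditions on its constants it holds.

The raw data are independent pairs $(X_i,Y_i)\in\mathbb R^d\times\mathbb R$, with regression functions
$$m_i(x)=\mathbb E(Y_i\mid X_i=x),\qquad i\ge1,$$
which may change after an unknown time $\Delta$. Each pair is seen only through an $\alpha$-LDP channel, meaning that changing the pair multiplies the probability of any output event by at most $e^\alpha$. We want a stopping time $\widehat t$ that exceeds $\Delta$ with probability at least $1-\gamma$, and exceeds it by little. As in Berrett & Yu (2021), we take $0<\alpha\le1$.

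### 1.1 Summary of contributions and related literature

Firstly, we give a short proof of Theorem 1 of Berrett & Yu (2021), in corrected form. The only earlier proof that we know of is theirs. Later work on locally private change points treats other models, such as networks (Li et al., 2022) and parametric families (Yadav et al., 2026).

The original proof passes through the non-private binned estimator, whose denominator is the random number of observations in a cell. It therefore needs a tail bound for sums of random length (their Lemma 10), an analysis of the non-private estimator (Lemma 11) and a Laplace tail bound (Lemma 12). Their Lemma 13 joins these by comparing two random denominators, using a binomial tail bound and a preliminary bound on the private ratio. Two population CUSUM statistics are also analysed (Lemmas 7 and 9).

This detour can be removed. After scaling, every released coordinate is a bounded variable plus Laplace noise. A single tail bound thus covers the numerator and the denominator, and the sampling noise and the privacy noise. Neither the cell counts nor the non-private estimator appear in our proof, and sub-Gaussianity is used only for the truncation bias.

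Secondly, we show that the theorem is false exactly as printed, so that a correction is unavoidable. Section 3.2 lists the differences between the printed statement and ours, and Appendix A gives counterexamples.

The individual tools are known. Our tail bound is the calculation in equation (3.1) of Berrett & Butucea (2019), with other constants. Replacing a ratio by a linear combination of its numerator and denominator is classical (e.g. Fieller, 1954). Private ratio estimators are studied by Berrett et al. (2021) and Ma & Yang (2023). Working on one event and testing at the true change point follows Yu et al. (2020) and Berrett & Yu (2021), and the bias estimate is a variant of the one in the latter. Viewing an alarm as two confidence bands failing to meet is in the spirit of Shekhar & Ramdas (2023).

## 2 Methodology

We recall the two parts of the procedure of Berrett & Yu (2021).

**The privacy mechanism.** The features lie in a bounded set $\mathcal X\subset\mathbb R^d$, partitioned into cells $A_1,\dots,A_{N_h}$ by cubes of side $h$. Write $[y]=\min\{M,\max(y,-M)\}$ for truncation at level $M>0$. Individual $i$ releases
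$$W_{i,j}=\mathbf 1\{X_i\in A_j\}+\frac4\alpha\xi_{i,j},\qquad Z_{i,j}=[Y_i]\mathbf 1\{X_i\in A_j\}+\frac{4M}\alpha\zeta_{i,j},\qquad j\le N_h.$$
The $\xi_{i,j}$ and $\zeta_{i,j}$ have the standard Laplace density $e^{-|z|}/2$, and are independent of each other and of the raw data. This channel is $\alpha$-LDP (Berrett et al., 2021, Proposition 1), a fact that our proofs do not use.

**The change point detection method.** Below, $\|\cdot\|_\infty$ is the supremum norm on $\mathcal X$.

**Definition 1.** For a block $I$ of $k$ consecutive times and $x\in A_j$, let
$$\widehat\mu_{I,j}=\frac1k\sum_{i\in I}W_{i,j},\qquad \widehat\nu_{I,j}=\frac1k\sum_{i\in I}Z_{i,j},\qquad \widehat m_I(x)=\frac{\widehat\nu_{I,j}}{\widehat\mu_{I,j}}\,\mathbf 1\Big\{\widehat\mu_{I,j}\ge\frac{\log(k+1)}k\Big\}.$$

**Definition 2.** For $1\le s<t$, put $n_{s,t}=s(t-s)/t$ and
$$\widehat D_{s,t}=\sqrt{n_{s,t}}\;\|\widehat m_{1:s}-\widehat m_{(s+1):t}\|_\infty .$$

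**Algorithm 1.** Given thresholds $b_{s,t}$, stop at
$$\widehat t=\inf\{t\ge2:\ \widehat D_{s,t}>b_{s,t}\text{ for some }1\le s<t\}.$$

## 3 Theory

Section 3.1 states the assumptions. Section 3.2 states the theorem and compares it with the printed version.

### 3.1 Assumptions

**Assumption 1 (Setup).** The pairs $(X_i,Y_i)$ are independent. The $X_i$ have a common law $\mu$ on $\mathcal X$, with $\mu(A_j)\ge c_{\min}h^d$ for every $j$. Each $m_i$ is $C_{\rm Lip}$-Lipschitz and satisfies $\|m_i\|_\infty\le M_0$. For some $\sigma>0$, and all $i$, $x$ and $\lambda\in\mathbb R$,
$$\mathbb E\big(e^{\lambda\{Y_i-m_i(x)\}}\mid X_i=x\big)\le e^{\lambda^2\sigma^2/2}.$$
The positive numbers $c_{\min}$ and $C_{\rm Lip}$ are regarded as absolute constants.

**Assumption 2 (No change point).** All the $m_i$ are equal. We then write $\Delta=\infty$.

**Assumption 3 (One change point).** For some integer $\Delta\ge1$, we have $m_i=m_\Delta$ for $i\le\Delta$ and $m_i=m_{\Delta+1}$ for $i>\Delta$, with $\kappa=\|m_\Delta-m_{\Delta+1}\|_\infty>0$.

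**Assumption 4 (Signal-to-noise ratio).** For a large enough constant $C_{\rm SNR}$,
$$\frac{\kappa^2h^{2d}\alpha^2\Delta}{M^2}\ge C_{\rm SNR}\,\ell,\qquad\text{where}\quad \ell=\max\Big\{1,\ \log\frac{\Delta}{c_{\min}h^{2d}\gamma}\Big\}.$$

### 3.2 Online change point detection with privatised data

Write
$$p=c_{\min}h^d,\qquad L_t=\log\frac{72t^3}{\gamma p},\qquad \beta=2(M-M_0)e^{-(M-M_0)^2/(2\sigma^2)}+C_{\rm Lip}\sqrt d\,h .$$
For numerical constants $K,G>0$, the thresholds are
$$b_{s,t}=\begin{cases}2\sqrt{n_{s,t}}\,\beta+\dfrac{KM}{p\alpha}\sqrt{L_t},& n_{s,t}\,p^2\alpha^2\ge GL_t,\\[2mm] \infty,&\text{otherwise.}\end{cases}\tag{1}$$
In the first case we call the pair $(s,t)$ *active*.

**Theorem 1.** *Let Assumption 1 hold, let $\gamma\in(0,1)$, and suppose that*
$$M\ge M_1=M_0+\sigma\sqrt{2\log(2+\sigma/h)+\log\log(2+\sigma/h)}.$$
*Run Algorithm 1 with the thresholds (1), for any $K\ge80$ and $G\ge400$.*

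*(i) Under Assumption 2, $\mathbb P_\infty(\widehat t<\infty)<\gamma$.*

*(ii) Under Assumption 3, $\mathbb P_\Delta(\widehat t\le\Delta)<\gamma$ for every $\Delta\ge1$.*

*(iii) Under Assumptions 3 and 4, if $h\le C\kappa$, then*
$$\mathbb P_\Delta(\Delta<\widehat t\le\Delta+\epsilon)\ge1-\gamma,\qquad\text{where}\quad\epsilon=C_\varepsilon\frac{M^2}{\kappa^2h^{2d}\alpha^2}\,\ell .$$
*One may take*
$$C=\frac1{8(4+C_{\rm Lip}\sqrt d)},\qquad C_{\rm SNR}=C_\varepsilon=\frac{(64K^2+16G)(10+3|\log c_{\min}|)}{c_{\min}^2}.$$

This differs from the printed theorem in the following ways.

- The printed threshold is (1) with $(K,G)=(1,64)$, while the lemma supporting it has $(K,G)=(2^9,64)$. By Proposition 2(a), claims (i) and (ii) fail for both choices, and both printed constants have to be raised.
- The printed Assumption 4 has $\max\{\sigma^2,M_0^2\}$ in place of $M^2$. The two versions agree up to constants when $M\asymp\max\{\sigma,M_0\}$, and up to a logarithmic factor when $M=M_1$. By Proposition 2(b), the printed version is insufficient for any stopping rule based on this mechanism, even when $M=M_1$.
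- We bound the logarithm in $\ell$ below by one. This matters only when $\Delta<e/c_{\min}$. Without it one can have $\epsilon<1$, and then the event in (iii) is empty.

The constant $C$ depends on $C_{\rm Lip}\sqrt d$, as it does in the last step of the original proof. Since lower thresholds can only bring the alarm forward, the bound $\widehat t\le\Delta+\epsilon$ in (iii) also holds for the printed thresholds.

The proof, in Appendices B and C, reads $b_{s,t}/(2\sqrt{n_{s,t}})$ as the radius of a confidence band around each of the two estimators. Before the change, both bands contain the same function, so there is no alarm. At $s=\Delta$ they contain functions at distance $\kappa$, so there is an alarm once the radius is below $\kappa/4$.

## 4 Conclusions

The guarantees for the private procedure can be proved without any non-private theory. Smoothness and sub-Gaussianity enter only through the bias bound in Lemma 3. Other smoothness or tail conditions therefore call only for a new value of $\beta$, with $M\ge M_0$ and $h$ chosen so that $\beta<\kappa/8$.

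We have not optimised $K$ and $G$, and a gap remains between Theorem 1 and Proposition 2(a). The lower bounds and non-private results of Berrett & Yu (2021) are separate theorems and are not considered here.

## A Necessity of the corrections

This section is not used in the proof of Theorem 1. Take $d=h=c_{\min}=C_{\rm Lip}=\alpha=1$, and let $X_i$ be uniform on $\mathcal X=[0,1]$, which forms a single cell. Fix any $\kappa>0$, and let
$$Y_i=\kappa\mathbf 1\{i>\Delta\},\qquad M_0=\kappa.\tag{2}$$
Assumption 1 holds for every $\sigma>0$. The condition $h\le C\kappa$ can be met for any $C$ by the choice of $\kappa$.

**Proposition 2.** *Consider the model (2).*

*(a) Suppose that $1/K^2+1/G>1/64$, as is the case whenever $K\le8$ or $G\le64$. Then there are $M\ge M_1$, $\gamma\in(0,1)$ and $t$ such that the thresholds (1) give $\mathbb P_\Delta(\widehat t\le t)>\gamma$ whenever $t\le\Delta\le\infty$.*

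*(b) Let $\gamma\le1/4$ and $\Delta<\infty$. Suppose that a stopping time $T$ of the released data has false alarm probability at most $\gamma$ under Assumptions 1 and 2, and that $\mathbb P_\Delta(T<\infty)\ge1-\gamma$. Then*
$$\kappa^2\Delta/M^2\ge8\log(1/\gamma).\tag{3}$$
*For any $C_{\rm SNR}$, there are $\sigma$, $\gamma\le1/4$ and $\Delta$ that satisfy the printed Assumption 4 but violate (3) for every $M\ge M_1$.*

## B Proof of the main result

*Proof of Theorem 1.* Each cell has mass at least $p$, so $N_h\le1/p$ and $p\le1$. For an active pair $(s,t)$, put
$$\delta_{s,t}=\frac{10}\alpha\sqrt{\frac{L_t}{n_{s,t}}},\qquad r_{s,t}=\frac{b_{s,t}}{2\sqrt{n_{s,t}}}=\beta+\frac{KM}{2p\alpha}\sqrt{\frac{L_t}{n_{s,t}}}.$$
The conditions $G\ge400$ and $K\ge80$ give, respectively,
$$\delta_{s,t}\le p/2\qquad\text{and}\qquad\beta+4M\delta_{s,t}/p\le r_{s,t}.\tag{4}$$

**Step 1.** Let $\mathcal E$ be the event that
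$$|\widehat\mu_{I,j}-\mathbb E\widehat\mu_{I,j}|\le\delta_{s,t}\qquad\text{and}\qquad|\widehat\nu_{I,j}-\mathbb E\widehat\nu_{I,j}|\le M\delta_{s,t}\tag{5}$$
for every active pair $(s,t)$, both blocks $I=1{:}s$ and $I=(s+1){:}t$, and every $j$. Both blocks have length at least $n_{s,t}$. By Lemma 4, applied to $W_{i,j}$ and to $Z_{i,j}/M$, each inequality in (5) fails with probability at most $2e^{-L_t}$. Hence
$$\mathbb P(\mathcal E^c)\le\sum_{t\ge2}8tN_he^{-L_t}\le\frac\gamma9\sum_{t\ge2}t^{-2}<\gamma.$$
The rest of the proof is deterministic and takes place on $\mathcal E$.

**Step 2.** Let $I$ be one of the two blocks of an active pair $(s,t)$, and suppose that $m_i=m$ for all $i\in I$. We claim that
$$\|\widehat m_I-m\|_\infty\le r_{s,t}.\tag{6}$$
Fix $x\in A_j$, write $k=|I|$, and drop the subscripts $I,j$. Since $\mathbb E\widehat\mu=\mu(A_j)\ge p$, (4) and (5) give $\widehat\mu\ge p/2$. Also $kp/2\ge n_{s,t}p^2\alpha^2/2\ge L_t\ge\log(k+1)$, so the indicator in Definition 1 equals one. Let
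$$\theta=\frac{\mathbb E\widehat\nu}{\mathbb E\widehat\mu}=\frac1k\sum_{i\in I}\mathbb E([Y_i]\mid X_i\in A_j).$$
Then $|\theta|\le M$, and so
$$|\widehat m_I(x)-\theta|=\frac{|(\widehat\nu-\mathbb E\widehat\nu)-\theta(\widehat\mu-\mathbb E\widehat\mu)|}{\widehat\mu}\le\frac{4M\delta_{s,t}}p .$$
Lemma 3 gives $|\theta-m(x)|\le\beta$, and (6) follows from (4).

If $(s,t)$ is active and $t\le\Delta$, then (6) holds for both blocks with the same $m$. Thus $\widehat D_{s,t}\le2\sqrt{n_{s,t}}\,r_{s,t}=b_{s,t}$. Inactive pairs never raise an alarm, so (i) and (ii) are proved.

**Step 3.** For (iii), note that $h^d\le1/c_{\min}$ implies $\Delta/(\gamma p)\le e^\ell/c_{\min}$. Therefore
$$L_{2\Delta}\le7+3\log\frac{\Delta}{\gamma p}\le(10+3|\log c_{\min}|)\,\ell,$$
and the choice of $C_\varepsilon$ yields
$$\frac\epsilon4\,p^2\alpha^2\ge(16K^2+4G)\frac{M^2}{\kappa^2}L_{2\Delta}.\tag{7}$$
Since $\kappa\le2M_0\le2M$, this shows that $\epsilon\ge1$. Assumption 4 gives $\epsilon\le\Delta$.

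Take $s=\Delta$ and $t=\Delta+\lfloor\epsilon\rfloor\le2\Delta$, so that $n_{s,t}\ge\lfloor\epsilon\rfloor/2\ge\epsilon/4$. The term $4G$ in (7) shows that $(s,t)$ is active. The term $16K^2$ shows that $r_{s,t}\le\beta+\kappa/8$. By Lemma 3 and $h\le C\kappa$ we have $\beta<\kappa/8$, so $r_{s,t}<\kappa/4$. Applying (6) to each block,
$$\widehat D_{s,t}\ge\sqrt{n_{s,t}}\,(\kappa-2r_{s,t})>2\sqrt{n_{s,t}}\,r_{s,t}=b_{s,t}.$$
Together with Step 2, this gives $\Delta<\widehat t\le\Delta+\epsilon$ on $\mathcal E$. ∎

## C Auxiliary lemmas

### C.1 Population quantities

**Lemma 3.** *Under Assumption 1, if $M\ge M_1$, then for all $i$, $j$ and $x\in A_j$,*
$$\big|\mathbb E([Y_i]\mid X_i\in A_j)-m_i(x)\big|\le\beta<(4+C_{\rm Lip}\sqrt d)\,h .$$

*Proof.* Put $a=M-M_0$. Since $2\log2+\log\log2>1$, we have $a\ge M_1-M_0>\sigma$. With $\eta=Y_i-m_i(X_i)$ and $\lambda=a/\sigma^2$,
$$|Y_i-[Y_i]|\le(|\eta|-a)_+\le\lambda^{-1}e^{-\lambda a}(e^{\lambda\eta}+e^{-\lambda\eta}).$$
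Given $X_i$, the right-hand side has expectation at most $2(\sigma^2/a)e^{-a^2/(2\sigma^2)}\le2ae^{-a^2/(2\sigma^2)}$. As $m_i$ varies by at most $C_{\rm Lip}\sqrt d\,h$ on $A_j$, the first inequality follows.

The function $2ae^{-a^2/(2\sigma^2)}$ decreases for $a\ge\sigma$. With $u=2+\sigma/h$, its value at $a=M_1-M_0$ is
$$\frac{2\sigma\sqrt{2\log u+\log\log u}}{u\sqrt{\log u}}\le\frac{2\sqrt3\,\sigma}u<4h .\qquad∎$$

### C.2 Sample terms

**Lemma 4.** *Let $B_1,\dots,B_k,\xi_1,\dots,\xi_k$ be independent, with $|B_i|\le1$ and $\xi_i$ standard Laplace. Let $\bar V$ be the average of the variables $V_i=B_i+4\xi_i/\alpha$. For $0<\delta\le1$,*
$$\mathbb P(|\bar V-\mathbb E\bar V|>\delta)\le2e^{-k\alpha^2\delta^2/100}.$$

*Proof.* Let $\lambda=\pm\alpha^2\delta/50$. Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb Ee^{\lambda(B-\mathbb EB)}\le e^{\lambda^2/2}$ whenever $|B|\le1$. Also $\mathbb Ee^{v\xi_i}=(1-v^2)^{-1}\le e^{3v^2/2}$ when $v^2\le1/3$, which covers $v=4\lambda/\alpha$. Hence
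$$\mathbb Ee^{\lambda(V_i-\mathbb EV_i)}\le e^{\lambda^2/2+24\lambda^2/\alpha^2}\le e^{25\lambda^2/\alpha^2}.$$
By Markov's inequality, each tail has probability at most $\exp\{k(25\lambda^2/\alpha^2-|\lambda|\delta)\}=e^{-k\alpha^2\delta^2/100}$. ∎

## D Proof of the result in Appendix A

*Proof of Proposition 2.* **(a)** We use the lower bound in Cramér's theorem (Dembo & Zeitouni, 1998, Theorem 2.2.3). If $\bar V_k$ is the average of $k$ i.i.d. real variables with log moment generating function $\Lambda$, and $J$ is an open set containing $x$, then
$$\liminf_{k\to\infty}k^{-1}\log\mathbb P(\bar V_k\in J)\ge-\sup_\lambda\{\lambda x-\Lambda(\lambda)\}.$$
For four times a standard Laplace variable, $\Lambda(\lambda)\ge16\lambda^2$, so the supremum is at most $x^2/64$.

Put $R=K/\sqrt G+10/M$. The hypothesis says that $K^2/(G+K^2)<64/G$. We may therefore fix $M\ge M_1$ so large that $R^2/(1+R^2)<64/G$. The left-hand side is the squared distance from $(1,0)$ to the open wedge $U=\{(w,z):w>0,\ z>Rw\}$. Choose $(w,z)\in U$ and $c$ with
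$$\{(w-1)^2+z^2\}/64<c<1/G,$$
and an open rectangle $J_1\times J_2\subset U$ containing $(w,z)$, with $\inf J_1>0$.

For a large integer $k$, let $t=k^2$, $s=t-k$ and $\gamma=72k^6e^{-(k-1)/G}<1$. Then $n_{s,t}=k-1=GL_t$, so $(s,t)$ is active. Lemma 3 gives $\beta<5$, so $b_{s,t}\le\sqrt{n_{s,t}}\,RM$.

Before the change, $(W_{i,1},Z_{i,1}/M)=(1+4\xi_{i,1},4\zeta_{i,1})$. Apply Cramér's bound to each of these independent coordinates. For large $k$, their average over $(s+1){:}t$ lies in $J_1\times J_2$ with probability at least $e^{-ck}$. On that event $\widehat m_{(s+1):t}>RM$, provided that $\log(k+1)/k\le\inf J_1$. Independently, $\widehat m_{1:s}\le0$ with probability at least $1/2$, by symmetry. Since $c<1/G$, for large $k$ we obtain
$$\mathbb P_\Delta(\widehat t\le t)\ge e^{-ck}/2>\gamma.$$

**(b)** Compare (2) with the stream $Y_i\equiv\kappa$, which has no change. The two laws of the released data differ only in $Z_{1,1},\dots,Z_{\Delta,1}$. These are independent Laplace variables of scale $4M$, whose centres differ by $\kappa$ between the two laws. With $v=\kappa/(4M)$, the Kullback–Leibler divergence is
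$$\Delta(e^{-v}+v-1)\le\frac{\Delta\kappa^2}{32M^2}.$$
The event $\{T<\infty\}$ has probability at least $1-\gamma$ under one law and at most $\gamma$ under the other. By the data processing inequality, the divergence is at least
$$(1-2\gamma)\log\frac{1-\gamma}\gamma\ge\frac14\log\frac1\gamma,$$
which proves (3).

Finally, take $\gamma=1/\sigma$ and $\Delta=\lceil\sigma^2(\log\sigma)^{3/2}\rceil$, and let $\sigma\to\infty$. The printed condition $\kappa^2\Delta/\max\{\sigma^2,M_0^2\}\ge C_{\rm SNR}\log(\Delta/\gamma)$ eventually holds, since its two sides have orders $(\log\sigma)^{3/2}$ and $\log\sigma$. But eventually $M_1^2\ge2\sigma^2\log\sigma$, so $\kappa^2\Delta/M^2=O(\sqrt{\log\sigma})$ uniformly over $M\ge M_1$. Thus (3) fails for large $\sigma$. ∎
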